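# How Few Points Suffice for Algebraic Clustering of Affine Subspaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic subspace clustering (ASC) fits polynomials of degree $n$ to noiseless points on a union of $n$ affine subspaces of $\mathbb R^D$, and reads each subspace off their gradients at one data point. Its known guarantee requires points in general position, which for hyperplanes means at least $\binom{n+D}{D}-1$ points. We determine how far this number can be lowered when the points may be placed freely on the subspaces. For fixed $D\ge2$, arbitrary linear parts and almost all translations, the least number of points from which degree-$n$ ASC recovers $n$ hyperplanes is $\Theta(n^{2-1/D})$. If the subspaces have positive dimension and $m$ of them are not hyperplanes, it is $\Theta\big(n^2((m+n^{1/D})/n)^{1/(D-1)}\big)$. The upper bounds do not need generic translations. For generically translated hyperplanes we also show that the saving disappears if ASC must be correct at every data point: the general position count is then optimal up to a factor $1-O(1/n)$.

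## 1 Introduction

Algebraic Subspace Clustering (ASC), introduced by Vidal, Ma and Sastry [1], recovers a union of $n$ subspaces in two steps. It computes the polynomials of degree $n$ that vanish on the data, and it differentiates them at one data point of each subspace. Tsakiris and Vidal [2] proved that the method, applied in homogeneous coordinates, is correct for affine subspaces of $\mathbb R^D$. They assume transversal linear parts, generic translations, and data in *general position*, meaning that every polynomial of degree $n$ that vanishes on the data vanishes on the whole union.

**The cost of general position.** The first two assumptions are mild, but the third takes many points. Their number is at least the value at $n$ of the Hilbert function of the union, which Derksen computed in the transversal case [3] (see also [4]). For hyperplanes it grows like $n^D/D!$. Hong, Huang and Tsakiris [5] recently showed that $n$ general subspaces of codimension $c$ are cut out in degree $O(n^{1/c})$, so for $c\ge2$ one can save points by lowering the degree. This is impossible for hyperplanes, on whose union no nonzero polynomial of degree below $n$ vanishes.

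**Recovery without general position.** These guarantees all make the data determine the vanishing polynomials of the union. ASC uses much less, namely the gradients at $n$ points. Spurious polynomials are harmless if their gradients at those points are normal to the subspaces. We know of no earlier work that determines how many points this weaker requirement takes.

**Paper contributions.** We construct small real data sets on which degree-$n$ ASC succeeds. We then prove that, for fixed $D$ and almost all translations, their size is optimal up to a constant factor. For hyperplanes this size is of order $n^{2-1/D}$, which is subquadratic in every dimension. Some variants of ASC use the gradients at all data points (see [6]). For generically translated hyperplanes, we show that correctness at all points takes asymptotically as many points as general position.

The exponent is related to the joints problem [7], [8], [9]. Our construction imitates the grid example for that problem, and our lower bound borrows its device of repeatedly differentiating a vanishing polynomial. The joints theorems concern lines and curves, where Bézout's theorem does the counting. Our data are finite sets, and we count instead with increments of Hilbert functions and with derivations of the field $\mathbb R$. The other results we use are credited where they are stated.

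## 2 Algebraic Subspace Clustering Review

Section 2.1 writes the output of ASC in affine coordinates, and Section 2.2 recalls the role of general position.

### 2.1 The Gradient Formula

Let $D,n\ge2$ and $\Psi=\bigcup_{i=1}^nA_i\subset\mathbb R^D$. Here $A_i=S_i+\mu_i$, and $S_i$ is a linear subspace of dimension $1\le d_i\le D-1$. We always assume that no $A_i$ contains another. A point of $\Psi$ is *simple* if it lies on exactly one $A_i$.

For $E\subset\mathbb R^D$, let $I_{E,t}$ be the space of real polynomials of degree at most $t$ that vanish on $E$. The Hilbert function of $E$ is $h_E(t)=\binom{t+D}{D}-\dim I_{E,t}$.

Given a finite set $X\subset\Psi$, ASC embeds it by $x\mapsto(1,x)$ and computes the forms of degree $n$ that vanish on the image. It returns the orthogonal complement of their gradients at a chosen data point. These forms are the degree-$n$ homogenizations of the polynomials $g\in I_{X,n}$. By Euler's identity, their gradients at $(1,x)$ are $(-x^\top\nabla g(x),\nabla g(x))$. The affine subspace returned at $x\in X$ is therefore
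$$\hat A(x)=x+\{\nabla g(x):g\in I_{X,n}\}^\perp .$$

Suppose $x\in A_i$ is simple. For each $l\neq i$, choose an affine equation of $A_l$ that is nonzero at $x$. The product of these with any affine equation of $A_i$ lies in $I_{X,n}$. Differentiating it gives
$$\hat A(x)\subset A_i. \tag{1}$$

### 2.2 Points in General Position

In this notation, $X$ is in general position in $\Psi$ when $I_{X,n}=I_{\Psi,n}$ [2]. Equality then holds in (1) at every simple data point. The least size of such a set is $h_\Psi(n)$, and it can be attained with simple points, since they are dense in $\Psi$. For hyperplanes, $h_\Psi(n)=\binom{n+D}{D}-1$.

## 3 Problem Statement and Contributions

Section 3.1 poses two questions, and Section 3.2 answers them.

### 3.1 The Minimal Sample Problem

**Definition 1.** A simple point $x\in X\cap A_i$ is an *anchor of $X$ for $A_i$ in degree $t$* if $\partial_vg(x)=0$ for all $g\in I_{X,t}$ and $v\in S_i$. When no degree is named, $t=n$. The set $X\subset\Psi$ *recovers* $\Psi$ if it has an anchor for every $A_i$. The least size of such a set is denoted by $\nu(\Psi)$.

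By (1), the anchors are exactly the simple data points at which ASC returns the correct subspace. An anchor remains one if points are added to $X$ or if the degree is lowered.

**Example 2.** Take a simple point $x\in A_i$ and $d_i$ lines of $A_i$ through $x$ with independent directions. Place $n$ further simple points on each line. A polynomial of degree at most $n$ that vanishes at these $nd_i+1$ points vanishes on the lines, so $x$ is an anchor. Hence
$$\nu(\Psi)\le n\sum_{i=1}^n d_i+n .$$

In this example each subspace pays for its own anchor. One may hope to do better by letting a point serve many anchors at once.

**Question 3.** How large is $\nu(\Psi)$?

**Question 4.** How large must a set that recovers $\Psi$ be if all of its points are anchors?

### 3.2 Contributions

A statement holds *for generic translations* if, for every choice of $S_1,\dots,S_n$, it holds for all $(\mu_1,\dots,\mu_n)$ outside a set of measure zero. This exceptional set does not depend on the data. We never assume transversality.

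We first answer Question 3 for hyperplanes.

**Theorem 5.** *Every union $\Psi$ of $n$ distinct affine hyperplanes of $\mathbb R^D$ satisfies $\nu(\Psi)\le66D\,n^{2-1/D}$. For generic translations,*
$$\nu(\Psi)\ge\frac{n^{2-1/D}}{343D}.$$

For arbitrary dimensions, the order of magnitude depends only on how many of the subspaces are not hyperplanes.

**Theorem 6.** *Suppose that exactly $m$ of the $A_i$ have dimension at most $D-2$. Put*
$$q=\max\{m,\lceil n^{1/D}\rceil\},\qquad \sigma=(n/q)^{1/(D-1)}.$$

1. *Some set of at most $33D\,n^2/\sigma$ simple points recovers $\Psi$.*
2. *For generic translations, $\nu(\Psi)\ge c_D\,n^2/\sigma$, where $c_D>0$ depends only on $D$.*
3. *If $m=n$, then for generic translations $\nu(\Psi)\ge(n-5Dn^{2/3})\sum_id_i$. In this case Example 2 is asymptotically optimal for fixed $D$.*

On the data sets of part 1, the algorithm need not be told which points are anchors. By (1), the $A_i$ are exactly the maximal members of $\{\hat A(x):x\in X\}$.

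**Example 7.** For $n$ generically translated planes in $\mathbb R^3$, general position takes about $n^3/6$ points, whereas $\nu=\Theta(n^{5/3})$. Replace $m$ of the planes by generically translated lines. The order of $\nu$ is unchanged while $m\le n^{1/3}$, and is $n^{3/2}m^{1/2}$ from then on.

The next theorem answers Question 4 for hyperplanes.

**Theorem 8.** *Let $\Psi$ be a union of $n\ge2D^3$ hyperplanes with generic translations. Suppose that the finite set $X\subset\Psi$ meets every hyperplane and consists of anchors. Then $I_{X,n-2D^3}=0$. Consequently,*
$$|X|\ge\binom{n-2D^3+D}{D}=\big(1-O_D(1/n)\big)\,h_\Psi(n).$$

**Remark 9.** The lower bounds concern ASC with polynomials of degree $n$, and not other algorithms. The upper bounds need specially placed data. If prescribed numbers of points are drawn independently from densities on the $A_i$, then almost surely they recover $\Psi$ only if they are in general position. We prove this in Section 5.5.

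Section 4 collects the tools, and Section 5 contains the proofs.

## 4 Algebraic Geometry of Finite Samples

Section 4.1 bounds Hilbert functions by means of linear relations among point evaluations. Section 4.2 lists classical facts, and Section 4.3 derives two consequences of generic translations.

### 4.1 Relations on a Finite Set

Let $E\subset\mathbb R^D$ be finite. A *relation of degree $t$* on $E$ is a vector $\psi\in\mathbb R^E$ such that $\sum_{x\in E}\psi(x)g(x)=0$ whenever $\deg g\le t$. These relations form a space $K_t(E)$ of dimension $|E|-h_E(t)$. Let $E^{(t)}$ be the union of their supports. We use the following elementary facts.

- A point $x\in E$ lies outside $E^{(t)}$ exactly when some polynomial of degree at most $t$ vanishes on $E\setminus\{x\}$ but not at $x$.
- A generic element of $K_t(E)$ has support $E^{(t)}$.
- A nonzero element of $K_t(E)$ has at least $t+2$ points in its support.
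- If $\psi\in K_t(E)$ and $\deg w\le s\le t$, then $w\psi\in K_{t-s}(E)$.

The next lemma is a variant of an inequality of Geramita, Kreuzer and Robbiano for Cayley–Bacharach sets [10]. We derive it from the Kneser theorem of Mirandola and Zémor [11, Theorem 3.3], which states that nonzero subspaces $U,V\subset\mathbb R^\Gamma$ satisfy
$$\dim UV\ge\dim U+\dim V-\dim\operatorname{St}(UV).$$
Here $\Gamma$ is finite, $UV$ is the span of the coordinatewise products, and $\operatorname{St}(W)=\{w:wW\subset W\}$.

**Lemma 10.** *For integers $j,s\ge0$,*
$$h_{E^{(j+s)}}(s)\le h_E(j+s)-h_E(j)+\frac{|E|}{j+2}. \tag{2}$$
*If $E=E^{(t)}$ with $t\ge2$, then $h_E(s)\le9s|E|/t$ for all $s\ge1$.*

*Proof.* Let $\Gamma=E^{(j+s)}$, which we may assume nonempty. Let $U$ consist of the restrictions to $\Gamma$ of the polynomials of degree at most $s$, and let $V=K_{j+s}(E)\subset\mathbb R^\Gamma$. Then $UV\subset K_j(E)$, so
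$$\dim UV-\dim V\le h_E(j+s)-h_E(j).$$
The unital subalgebra $\operatorname{St}(UV)$ of $\mathbb R^\Gamma$ is spanned by the indicator functions of a partition of $\Gamma$. Since $UV$ has full support, each block supports a nonzero element of $K_j(E)$, and so has at least $j+2$ points. Kneser's theorem now gives (2).

For the second claim, let $\tau=\lfloor t/2\rfloor\ge t/3$. If $s>\tau$, use $h_E(s)\le|E|$. Otherwise $[\tau,2\tau]$ contains $\lfloor\tau/s\rfloor\ge\tau/(2s)$ consecutive intervals $[j,j+s]$. On one of them $h_E$ grows by at most $2s|E|/\tau$. Then (2) gives $h_E(s)\le3s|E|/\tau$. ∎

### 4.2 Finite Sets and Curves

Curves are taken in complex projective space. The Hilbert function of a real set is the same over $\mathbb R$ and $\mathbb C$. Write $\Delta h(j)=h(j)-h(j-1)$.

**(F1) Cayley–Bacharach** [12, Theorem CB7]. Let plane curves of degrees $a$ and $b$ meet in a zero-dimensional scheme $\Sigma$. A curve of degree at most $a+b-3$ that contains a subscheme of $\Sigma$ of colength one contains $\Sigma$.

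**(F2) Maximal growth** (Macaulay; Bigatti, Geramita and Migliore [13, Theorem 3.6]). Let $\Gamma$ be a finite set and $j\ge1$. If $\Delta h_\Gamma(j)\le j$, then $\Delta h_\Gamma(j+1)\le\Delta h_\Gamma(j)$. If $\Delta h_\Gamma(j)=\Delta h_\Gamma(j+1)=e$ with $1\le e\le j$, then there is a reduced curve $Z$ of degree $e$ such that
$$h_{\Gamma\cap Z}(j)=h_\Gamma(j)-|\Gamma\setminus Z|.$$

**(F3) Dependent points on a plane curve.** If a finite subset $E$ of an integral plane curve $C$ of degree $k$ fails to impose independent conditions in degree $j$, then $|E|\ge k(j-k+3)$.

Indeed, the hypothesis gives $H^1(\mathcal I_{E/C}(j))\ne0$. Serre duality yields a nonzero, hence injective, map $\mathcal I_{E/C}(j)\to\mathcal O_C(k-3)$. Comparing Euler characteristics gives $kj-|E|\le k(k-3)$.

**(F4) Waldschmidt–Skoda** [14], [15]. If a nonzero polynomial of degree at most $s$ in $d$ variables vanishes to order at least $k$ at each point of a finite set, then some nonzero polynomial of degree at most $ds/k$ vanishes on that set.

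### 4.3 Generic Translations

From now on $p=n-m$, and the hyperplanes are $A_i=\{x:b_i^\top x=a_i\}$ for $i\le p$. For a derivation $\delta$ of the field $\mathbb R$, let $g^\delta$ be the polynomial obtained by applying $\delta$ to the coefficients of $g$. Thus $\deg g^\delta\le\deg g$, and
$$\delta(g(x))=g^\delta(x)+\nabla g(x)^\top\delta x. \tag{3}$$

**Lemma 11.** *For generic translations there are derivations $\delta_1,\dots,\delta_p$ of $\mathbb R$ with the following property. If $l\le p$, $x\in A_l$, $g(x)=0$ and $\nabla g(x)=\lambda b_l$, then $g^{\delta_l}(x)=-\lambda$, and $g^{\delta_i}(x)=0$ for $i\ne l$.*

*Proof.* Let $F$ be the countable field generated by the entries of the $b_i$. Outside a null set, $a_1,\dots,a_p$ are algebraically independent over $F$. Extend them to a transcendence basis of $\mathbb R$ over $F$. In characteristic zero, derivations extend to algebraic extensions, so $\partial/\partial a_i$ extends to an $F$-linear derivation $\delta_i$ of $\mathbb R$. For $x\in A_l$ we have $b_l^\top\delta_ix=\delta_ia_l$, and the claim follows from (3). ∎

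For fully general subspaces of equal dimension, [5] gives a better exponent than the next lemma. We need a version in which the linear parts are prescribed.

**Lemma 12.** *For generic translations and every $x\in\mathbb R^D$, some polynomial of degree at most $5Dm^{2/3}$ is nonzero at $x$ and vanishes on every $A_i$ with $i>p$ and $x\notin A_i$.*

*Proof.* Assume $m\ge1$. Split the $m$ subspaces into at most $\lceil m^{1/3}\rceil$ groups of size at most $r=\lceil m^{2/3}\rceil$. For $t=\lfloor D\sqrt r\rfloor$ we have $\binom{t+D}{D}>r\binom{t+D-2}{D-2}$. So each group lies on a hypersurface of degree at most $t$.

Shift each group, together with its hypersurface, by a vector of its own. The shifts for which $D+1$ given hypersurfaces have a common point form a semialgebraic set of dimension at most $D+(D+1)(D-1)<D(D+1)$. Hence, for almost all shifts, every $x$ lies on at most $D$ of the hypersurfaces.

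Multiply the equations of the hypersurfaces that miss $x$. In the remaining groups, use one affine equation, nonzero at $x$, for each subspace that misses $x$. The product has degree at most
$$\lceil m^{1/3}\rceil D\sqrt r+Dr\le5Dm^{2/3}.$$
The translations for which the conclusion fails form a semialgebraic set. We have shown that it meets every coset of the space of group shifts in a null set, so it is null by Fubini's theorem. ∎

## 5 Proofs of Main Theorems

### 5.1 Proof of the Upper Bounds

We first build a planar configuration in which many anchors share the same points.

**Lemma 13.** *Let $L_1,\dots,L_p$ be distinct lines $z=\ell_i(u)$ in $\mathbb R^2$. Let $\Omega\subset\mathbb R$ be a finite set containing the abscissas of their intersection points, and let $u_1,\dots,u_\kappa\notin\Omega$ be distinct. On each vertical line $u=u_j$, mark at most $q$ points of $\bigcup L_i$. Here $p,\kappa,q\ge1$. Let $m\ge0$ and $k=\kappa+q+m$.*

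*Then there is a set $Y\subset\bigcup L_i$ of at most $2kp$ points, containing the marked points and having no abscissa in $\Omega$, with the following property. Every $g\in I_{Y,p+m}$ has derivative zero along $L_i$ at each marked point of $L_i$.*

*Proof.* By Lagrange interpolation in $u$, there is a polynomial $W(u,z)$ of degree at most $\kappa+q-1$ whose zeros on each line $u=u_j$ are exactly the marked points. After adding a generic multiple of $\prod_{j\le\kappa}(u-u_j)$, we may assume that $W$ vanishes identically on no $L_i$.

Choose further distinct numbers $u_{\kappa+1},\dots,u_k$ that avoid $\Omega$ and the abscissas of the zeros of $W$ on $\bigcup L_i$. Put
$$U=\prod_{j\le k}(u-u_j),\qquad V=U\cdot(U-\varepsilon W),\qquad f=\prod_{i\le p}(z-\ell_i(u)).$$
Since $\deg W<k$, the restriction of $U-\varepsilon W$ to $L_i$ is monic of degree $k$ in $u$. For small $\varepsilon\ne0$ it has $k$ simple real roots, one near each $u_j$ and none in $\Omega$. The root near $u_j$ equals $u_j$ exactly when $(u_j,\ell_i(u_j))$ is marked.

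The curves $f=0$ and $V=0$ therefore meet in a scheme $\Sigma$ of length $2kp$, supported on real affine points. It is reduced except at the marked points, where it is a double point along the corresponding $L_i$. Let $Y$ be its support.

Let $x\in L_i$ be marked and let $g\in I_{Y,p+m}$. Some product $w$ of at most $\kappa-1$ vertical and $q-1$ horizontal lines vanishes at the other marked points but not at $x$. Then $gw$ vanishes on $Y$, and to second order at the other marked points. It thus vanishes on a subscheme of $\Sigma$ of colength one. Also
$$\deg(gw)\le p+k-2\le p+2k-3.$$
By (F1), $gw$ vanishes on $\Sigma$. As $g(x)=0$ and $w(x)\neq0$, the derivative of $g$ along $L_i$ vanishes at $x$. ∎

*Proof of Theorem 6(1).* Since $q\le n\le q^D$, we have $1\le\sigma\le q$. For the $m$ subspaces that are not hyperplanes we use Example 2. This takes at most $Dnm\le Dnq\le Dn^2/\sigma$ simple points.

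Suppose $p\ge1$. Choose coordinates $(y,z)\in\mathbb R^{D-1}\times\mathbb R$ in which every hyperplane is a graph $z=\ell_i(y)$. Let $B\subset\mathbb R^{D-1}$ be the projection of the other $m$ subspaces and of the pairwise intersections of the hyperplanes. It is a finite union of proper affine subspaces.

Let $\kappa=\lfloor\sigma\rfloor\ge\sigma/2$. There is a rectangular grid $G\subset\mathbb R^{D-1}$, with $\kappa$ or $\kappa+1$ points along each axis, such that
$$n/q\le|G|\le2n/q.$$
To obtain it, lengthen the sides one at a time; each step at most doubles the size. Translate $G$ so that it misses $B$. Assign to each $i\le p$ a point $y_i\in G$, using each grid point at most $q$ times, and put $x_i=(y_i,\ell_i(y_i))$.

For every axis-parallel line $\lambda$ of the grid, apply Lemma 13 in the plane $\lambda\times\mathbb R$. The lines $L_i$ are the traces of the hyperplanes, $\Omega=B\cap\lambda$, and the marked points are the $x_i$ in that plane. Here $k\le(\kappa+1)+q+m\le4q$, so each plane contributes at most $8qn$ points, all of them simple. There are at most $(D-1)|G|/\kappa$ planes, so the total is at most
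$$(D-1)\cdot\frac{2n}{q}\cdot\frac2\sigma\cdot8qn=\frac{32(D-1)n^2}{\sigma}.$$
Each $x_i$ lies in $D-1$ of the planes, and the directions in which they meet $A_i$ span $S_i$. Since $n=p+m$, Lemma 13 shows that $x_i$ is an anchor. ∎

If $q=\lceil n^{1/D}\rceil$, then $q\le2n^{1/D}$, and so
$$n^2/\sigma\le2n^{2-1/D}. \tag{4}$$
This gives the upper bound in Theorem 5.

### 5.2 Proof of the Lower Bound in Theorem 5

The main step shows that a small data set cannot have many anchors on a hypersurface of low degree.

**Proposition 14.** *Assume generic translations. Let $x_1,\dots,x_\tau$ be anchors of $X$ in degree $4\tau$ for $\tau\ge1$ distinct hyperplanes. If a nonzero polynomial of degree at most $s$ vanishes at all of them, then*
$$|X|\ge\frac{\tau^2}{7s}.$$

*Proof.* Let $N=|X|$, and number the hyperplanes so that $x_i\in A_i$. Since $N\ge\tau$, we may assume $2s\le\tau$.

Let $u_0$ be the given polynomial. Let $u_k$ be a nonzero first partial derivative of $u_{k-1}$, and stop on reaching a nonzero constant. The *layers*
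$$E_k=\{x\in X:u_0(x)=\dots=u_{k-1}(x)=0,\ u_k(x)\ne0\}$$
partition $X$, and no $x_i$ lies in $E_0$. The function $H(j)=\sum_kh_{E_k}(j)$ is nondecreasing and at most $N$.

Call $x_i\in E_k$ *loose* if $\partial_{v_i}w_i(x_i)\ne0$ for some $w_i\in I_{E_k,2\tau}$ and $v_i\in S_i$. Otherwise call it *tight*. Let $L$ and $T$ be the numbers of loose and tight points, so that $L+T=\tau$.

*Loose points.* Let $L_k$ be the number of loose points in $E_k$. Let $\Lambda_k$ send a polynomial $g$ to its values on $E_k$ together with the numbers $\partial_{v_i}g(x_i)$ for the loose $x_i\in E_k$.

Multiply $w_i$ by a polynomial of degree at most $\tau-1$ that vanishes at the other $x_l$ but not at $x_i$. Under $\Lambda_k$, the only nonzero coordinate of the product is the derivative at $x_i$. So for $j\ge3\tau$, the map $\Lambda_k$ has rank $h_{E_k}(j)+L_k$ on the polynomials of degree at most $j$.

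Let $3\tau\le j\le4\tau-2s$, and consider $\Lambda=(\Lambda_k)_k$ on the polynomials of degree at most $j+2s$. Since the $x_i$ are anchors of $X$, the kernel is $I_{X,j+2s}$. Hence
$$\operatorname{rank}\Lambda=h_X(j+2s)\le H(j+2s).$$

Now apply $\Lambda$ to the polynomials $u_k^2g$ with $\deg g\le j$. We have $\Lambda_l(u_k^2g)=0$ for $l>k$, because $u_k$ vanishes on $E_l$. Since $u_k$ has no zero on $E_k$, the vector $\Lambda_k(u_k^2g)$ is the image of $\Lambda_k(g)$ under a fixed invertible map. This block triangular form gives $\operatorname{rank}\Lambda\ge H(j)+L$. Therefore
$$L\le H(j+2s)-H(j).$$
The interval $[3\tau,4\tau]$ contains at least $\tau/(4s)$ consecutive intervals of length $2s$. It follows that $L\le4sN/\tau$.

*Tight points.* The polynomial $u_{k-1}$ lies in $I_{E_k,s}$, and its gradient has no zero on $E_k$. At a tight point $x_i\in E_k$, this gradient must be a nonzero multiple of $b_i$. By Lemma 11, $u_{k-1}^{\delta_i}$ is nonzero at $x_i$ and vanishes at the other tight points of $E_k$. So the tight points of $E_k$ impose independent conditions in degree $s$.

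They also belong to $E_k^{(2\tau-1)}$. Otherwise some $w$ of degree at most $2\tau-1$ would vanish on $E_k\setminus\{x_i\}$ but not at $x_i$. For $0\ne v\in S_i$, the polynomial $w(x)\,v^\top(x-x_i)$ would then make $x_i$ loose.

Apply (2) to each layer and add. For $\tau-1\le j\le2\tau-1-s$, this gives
$$T\le H(j+s)-H(j)+N/\tau .$$
The interval $[\tau-1,2\tau-1]$ contains at least $\tau/(2s)$ consecutive intervals of length $s$, so $T\le3sN/\tau$.

Altogether $\tau=L+T\le7sN/\tau$. ∎

To finish the proof of Theorem 5, let $X$ recover $\Psi$. For $n<4$ the bound follows from $|X|\ge n$. Otherwise take $\tau=\lfloor n/4\rfloor\ge n/7$ anchors for distinct hyperplanes, and let $s=\lfloor D\tau^{1/D}\rfloor$. Since
$$\binom{s+D}{D}\ge\Big(\frac{s+D}{D}\Big)^D>\tau,$$
a nonzero polynomial of degree at most $s$ vanishes at these anchors. Proposition 14 gives
$$|X|\ge\frac{\tau^{2-1/D}}{7D}\ge\frac{n^{2-1/D}}{343D}. \tag{5}$$
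This proves Theorem 5. The argument used only that at least $\lfloor n/4\rfloor$ of the subspaces are hyperplanes. ∎

### 5.3 Proof of the Lower Bounds in Theorem 6

Let $X$ recover $\Psi$, with anchors $x_1,\dots,x_n$, and let $N=|X|$.

*Proof of part 3.* We show, for any $m$, that
$$N\ge(m-5Dm^{2/3})\sum_{i>p}d_i. \tag{6}$$
Let $t=m-\lfloor5Dm^{2/3}\rfloor$, which we may assume positive. Fix $i>p$. By Lemma 12 and the equations of the $p$ hyperplanes, some $w$ of degree at most $n-t$ vanishes on all $A_l$ with $l\ne i$, but not at $x_i$. The set $E_i=X\cap\{w\ne0\}$ consists of simple points of $A_i$. Multiplication by $w$ shows that $x_i$ is an anchor of $E_i$ in degree $t$.

Take coordinates $y_1,\dots,y_{d_i}$ on $A_i$ centered at $x_i$, and a linear form $z$ in them whose only zero in $E_i$ is $x_i$. Suppose that $\sum_ay_aP_a(z)$ vanishes on $E_i$, where the univariate polynomials $P_a$ have degree less than $t$ and are not all zero. Divide the $P_a$ by their largest common power of $z$. The resulting polynomial still vanishes on $E_i$ and has nonzero gradient at $x_i$, a contradiction.

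Hence the $d_it$ functions $y_az^k$, $0\le k<t$, are independent on $E_i$, and $|E_i|\ge d_it$. The sets $E_i$ are disjoint, so (6) follows. ∎

*Proof of part 2.* By decreasing $c_D$, we may assume that $n$ is large in terms of $D$. If $m\le\lceil n^{1/D}\rceil$, the claim follows from (4) and (5). If $m>n/2$, then (6) gives $N\ge n^2/8$.

It remains to treat $\lceil n^{1/D}\rceil<m\le n/2$. In this range $D\ge3$, $q=m$, $p\ge n/2$ and $5Dm^{2/3}\le m/2$. Now put $t=p+\lceil m/2\rceil$. We may assume $N\le t^2/500$, since otherwise $N\ge n^2/2000$. Our aim is to find a hypersurface of degree $s=\lceil\sigma\rceil$ through many anchors.

*Step 1: relations inside each hyperplane.* Let $X'=X\setminus\bigcup_{i>p}A_i$. Multiplication by the polynomials of Lemma 12 shows that $x_1,\dots,x_p$ are anchors of $X'$ in degree $t$. By the argument used for tight points, they lie in $\Gamma=(X')^{(t-1)}$.

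Fix $\psi\in K_{t-1}(X')$ with support $\Gamma$, and let $\Gamma_i$ be the set of simple points of $\Gamma$ on $A_i$. Multiplying $\psi$ by the equations of the other $p-1$ hyperplanes gives a relation of degree $\lceil m/2\rceil$ with support $\Gamma_i$. By Lemma 10,
$$h_{\Gamma_i}(s)\le18s|\Gamma_i|/m. \tag{7}$$

*Step 2: a curve through $\Gamma$.* Some integer $j_0\in[t/4,t/2]$ has $\Delta h_\Gamma(j_0)\le5N/t\le t/100$. By (F2), $\Delta h_\Gamma$ is nonincreasing from $j_0$ on. It stays positive through degree $t$, because $h_\Gamma(t-1)<|\Gamma|$. So for some $j\in[j_0,j_0+t/100]$,
$$\Delta h_\Gamma(j)=\Delta h_\Gamma(j+1)=e,\qquad1\le e\le t/100 .$$
Let $Z$ be the curve given by (F2). The spaces $K_j(\Gamma\cap Z)\subset K_j(\Gamma)$ have the same dimension. Thus $\psi$ is supported on $Z$, that is, $\Gamma\subset Z$.

Discard redundant components of $Z$, so that each remaining one contains a point of $\Gamma$ lying on no other. A component contained in one of the $p$ hyperplanes contains at most one of the anchors $x_1,\dots,x_p$, since they are simple. Call the other components *transverse*. At least $p-t/100$ of these anchors lie on transverse components, and we assign each of them to one such component.

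*Step 3: transverse components contain many simple points.* Let $C$ be transverse of degree $k$, and let $x\in\Gamma\cap C$ lie on no other component. A general cone over the other components is a hypersurface of degree at most $e-k$ that misses $x$. Multiplying $\psi$ by its equation gives a nonzero complex relation of degree $t-1-e+k$ on $\Gamma\cap C$.

A general projection to the plane is injective on $\Gamma\cap C$ and maps $C$ onto an integral curve of degree $k$. The relation passes to the image, so (F3) gives
$$|\Gamma\cap C|\ge k(t-e+2)\ge0.99\,kt.$$
By Bézout's theorem, $C$ meets each of the $p\le t$ hyperplanes in at most $k$ points. Every nonsimple point of $\Gamma$ lies on at least two of them. The numbers $\gamma_i=|\Gamma_i\cap C|$ therefore satisfy
$$\gamma_i\le k,\qquad\sum_{i\le p}\gamma_i\ge2|\Gamma\cap C|-kp\ge kp/2. \tag{8}$$

*Step 4: sampling hyperplanes.* Since $\sigma\le n^{1/D}$ and $n$ is large, $\rho=16s/p$ is at most $1$. Put each $i\le p$ into a set $J$ independently with probability $\rho$, and let $\Gamma_J=\bigcup_{i\in J}\Gamma_i$.

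For $C$ as in Step 3, (8) shows that $|\Gamma_J\cap C|/k$ has mean at least $8s$ and variance at most its mean. By Chebyshev's inequality, $|\Gamma_J\cap C|\le sk$ with probability at most $8/49<1/6$.

Call an assigned anchor *covered* if its component $C$ has $|\Gamma_J\cap C|>s\deg C$. By Markov's inequality, more than $p/2$ assigned anchors are uncovered with probability at most $1/3$. Likewise $|\Gamma_J|>2\rho N$ with probability at most $1/2$. So there is a set $J$ that covers at least $p/2-t/100\ge n/8$ anchors and has $|\Gamma_J|\le64sN/n$. By (7),
$$h_{\Gamma_J}(s)\le\frac{1152\,s^2N}{mn}.$$

If the right side is at least $s^D/D!$, then the identity $m\sigma^{D-1}=n$ gives
$$N\ge\frac{mn\,\sigma^{D-2}}{1152\,D!}=\frac{n^2}{1152\,D!\,\sigma}.$$
Otherwise $h_{\Gamma_J}(s)<\binom{s+D}{D}$, and a nonzero polynomial of degree at most $s$ vanishes on $\Gamma_J$. By Bézout's theorem it vanishes on the component of every covered anchor. Proposition 14 with $\tau=\lfloor n/8\rfloor$ then gives $N\ge\lfloor n/8\rfloor^2/(14\sigma)$. In both cases $N\ge c_Dn^2/\sigma$. ∎

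### 5.4 Proof of Theorem 8

Let $X_i=X\cap A_i$ and $X_J=\bigcup_{i\in J}X_i$. We first show that when all points are anchors, vanishing in a lower degree forces vanishing to a higher order.

**Lemma 15.** *Under the hypotheses of Theorem 8, let $k\ge0$, $i\in J\subset\{1,\dots,n\}$ and $g\in I_{X_J,|J|-k}$. Then $g|_{A_i}$ vanishes to order at least $k+2$ at every point of $X_i$.*

*Proof.* For $k=0$, multiply $g$ by the equations of the hyperplanes outside $J$. The product lies in $I_{X,n}$, and the added factors are nonzero on $X_J$. The claim follows because all points are anchors.

Let $k\ge1$, and assume the lemma for $k-1$. By the case $k=0$, we have $\nabla g(x)=\lambda(x)b_l$ for $x\in X_l$ and $l\in J$. Lemma 11 then shows that $g^{\delta_l}$ vanishes on $X_{J\setminus\{l\}}$. It also shows that, for $v\in S_i$, the polynomial
$$g_0=\partial_vg+\sum_{l\in J}(b_l^\top v)\,g^{\delta_l}$$
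vanishes on all of $X_J$. The term $l=i$ of the sum is zero.

The induction hypothesis applies to $g_0$ with the set $J$. For $l\ne i$ it applies to $g^{\delta_l}$ with the set $J\setminus\{l\}$. Hence $(\partial_vg)|_{A_i}$ vanishes to order at least $k+1$ on $X_i$. This holds for every $v\in S_i$, which proves the lemma. ∎

Put $k=2D^3$ and $d=D-1$, and suppose that $I_{X,n-k}\ne0$. Let $s$ be the least integer for which there are a set $J$ of size $s+k$ and a nonzero $g\in I_{X_J,s}$. Then $s\ge1$, and $I_{X_J,s-1}=0$ by minimality.

Moreover, $g|_{A_i}\ne0$ for every $i\in J$. Otherwise, dividing $g$ by the equation of $A_i$ would give a nonzero element of $I_{X_{J\setminus\{i\}},s-1}$.

By Lemma 15, $g|_{A_i}$ vanishes to order at least $k+2$ on $X_i$. In particular $s\ge k+2$, so $|J|\le2s$. By (F4), $X_i$ lies on a hypersurface of $A_i$ of degree at most $ds/(k+2)$. Consequently
$$h_{X_i}(s-1)\le\frac{ds}{k+2}\binom{s+d-2}{d-1}.$$
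Summing over $i\in J$, we obtain
$$\frac{s^2}{d(d+1)}\binom{s+d-2}{d-1}\le\binom{s+d}{d+1}=h_{X_J}(s-1)\le\frac{2ds^2}{k+2}\binom{s+d-2}{d-1}.$$
Thus $k+2\le2d^2(d+1)<2D^3$, a contradiction. Hence $I_{X,n-k}=0$, and $|X|\ge h_X(n-k)=\binom{n-k+D}{D}$. ∎

### 5.5 Proof of the Claim in Remark 9

Fix a basis of each $S_i$, and let $F$ be the field generated by the entries of these bases and of the $\mu_i$. Almost surely, the coordinates of the random points within their subspaces are algebraically independent over $F$.

Let $x\in A_i$ be an anchor and let $v$ be a basis vector of $S_i$. As in Lemma 11, there is an $F$-linear derivation $\delta$ with $\delta x=v$ and $\delta x'=0$ for every other $x'\in X$. By (3) and the anchor property, $g\in I_{X,n}$ implies $g^\delta\in I_{X,n}$.

Let $\partial^\alpha$ be an iterated derivative along basis vectors of $S_i$, and suppose that $\partial^\alpha g(x)=0$ for all $g\in I_{X,n}$. Applying $\delta$ gives
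$$\partial_v\partial^\alpha g(x)=-\partial^\alpha g^\delta(x)=0.$$
By induction, every $g\in I_{X,n}$ vanishes on $A_i$. If each $A_i$ has an anchor, then $I_{X,n}=I_{\Psi,n}$. ∎

## 6 Conclusions

For fixed ambient dimension and generic translations, we found the order of the least number of noiseless points from which degree-$n$ ASC recovers a union of positive-dimensional affine subspaces. For hyperplanes it is $n^{2-1/D}$, against order $n^D$ for general position. The general position count remains necessary for points drawn from densities. For generically translated hyperplanes it is also asymptotically necessary when every data point must give the correct subspace.

We have not determined the best constant in Theorem 5, or how small $\nu$ can be for special translations. We also do not know whether the hypotheses of Theorem 8 force general position itself.
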